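# On what data can establish about the existence, sign and ranking of path-specific effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural path-specific effects (PSEs) are generally not identified in the presence of a recanting witness, and their recanting-twin substitutes can disagree with them in sign and ranking. This leaves open which conclusions about causal pathways any method could support. We study this question for an arbitrary causal diagram without unmeasured confounding. We call a claim certifiable if a non-parametrically valid test, given the law of the exposure and mediators, establishes it in linear settings with a sample size that does not depend on the number of mediator levels. We obtain three necessary and sufficient conditions. First, signs and rankings of average PSEs are certifiable only through the totals over paths that share a first edge. Second, a set of paths can be certified to contain an active path exactly when it contains a path with non-zero effect together with all its shortcuts. Third, the existence and sign of individual effects through a set of paths are certifiable exactly when the set has no recanting witness within its own vertices. The last condition also determines when a weighted outcome mean can measure the effect while respecting the sharp null. The negative results follow from a construction that moves an effect from one path to another while leaving the data almost unchanged.

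## 1 Introduction

Path analysis attributes the effect of an exposure to the directed paths that connect it to the outcome. Natural PSEs do this through nested counterfactuals (Robins and Greenland, 1992; Pearl, 2001). Under a non-parametric structural equation model with independent errors (NPSEM-IE), the effect through a set of paths is identified exactly when the set has no recanting witness (Avin et al., 2005). With several ordered mediators, most paths have one.

One response is to change the estimand. Randomized interventional effects are identified (VanderWeele et al., 2014), but can be non-zero when no individual has a mediated effect (Miles, 2023). Recanting-twin PSEs were proposed to remove this defect (Díaz, 2024; Vo et al., 2024). Another response is to bound the natural effects. Miles et al. (2017) obtained bounds for a discrete witness. Levis and Bonvini (2026) characterized the sharp bounds for two mediators through optimal transport and estimated them under conditions on the nuisance estimators.

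Applications often require less than the value of an effect. It may be enough to know that a path operates, in which direction it operates, or which of two paths matters more. Le et al. (2026) examined whether recanting-twin PSEs answer these questions. They found frequent disagreement with natural PSEs, and called for improved estimands or for conditions that guarantee agreement. Levis and Bonvini (2026) gave an example in which the twin effects have the wrong sign although the natural signs are identified. Such findings concern a particular estimand, and do not show whether another procedure could succeed.

In this paper, we determine what can be achieved by any test, in any causal diagram without unmeasured confounding. We require validity under the whole NPSEM-IE, but ask for power only in linear settings, where all natural PSEs are identified. We also give the analyst the true law of the exposure and mediators. For individual-level claims, the resulting criteria are strictly weaker than the recanting witness criterion.

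The positive results use controlled effects and the edge g-formula (Shpitser and Tchetgen Tchetgen, 2016). They build on the classical test of the sharp null of no direct effect (Robins and Wasserman, 1997); see Kwon and Roth (2024) for tests of that null with an endogenous mediator. The negative results use the familiar device of hiding a random pattern among many levels of a variable (Robins and Ritov, 1997; Paninski, 2008; Shah and Peters, 2020). The new difficulty is that the pattern must cancel a path-specific effect exactly, for every individual, while the errors remain independent and the mediator law remains fixed and positive.

Section 2 defines the effects and revisits recanting twins. Section 3 states the three criteria, and Section 4 discusses their implications and limits. Proofs are given in Appendices A to C.

## 2 Effect decomposition in a general causal diagram

Let $G$ be a directed acyclic graph on an exposure $A$, $K$ mediators and an outcome $Y$. Every vertex lies on a directed path from $A$ to $Y$, and intermediate confounders count as mediators. Each mediator takes finitely many values and may be a vector. We take $A\sim\mathrm{Bern}(1/2)$ and $|Y|\le1$, and omit baseline covariates.

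A *model* is an NPSEM-IE on $G$: each vertex $V\ne A$ satisfies $V=f_V(\mathrm{pa}(V),U_V)$, where $A$ and the errors $U_V$ are mutually independent. Its *design* $Q$ consists of the conditional laws $q_V(v\mid x)$ of the mediators given their parents. We assume throughout that these probabilities are strictly positive. The design has *$\varepsilon$-overlap* if, for every mediator $V$,

$$
\sum_v\min_x q_V(v\mid x)\ge\varepsilon
\qquad\text{and}\qquad
q_V(v\mid x)\ge\varepsilon\,q_V(v\mid x'),
$$

where the second inequality is required when $x$ and $x'$ differ only in the exposure. These conditions do not restrict the number of levels.

### 2.1 Natural path-specific effects

Let $\Pi$ be the set of directed paths from $A$ to $Y$. An assignment $\mathbf a\in\{0,1\}^\Pi$ gives each path its own exposure value. For a directed path $\gamma$ from $V$ to $Y$, define the copy $V[\gamma]$ recursively by

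$$
A[\pi]=a_\pi,\qquad V[\gamma]=f_V\big((V'[V'\gamma])_{V'\in\mathrm{pa}(V)},\,U_V\big),
$$

where $V'\gamma$ is $\gamma$ preceded by the edge $V'\to V$. The nested counterfactual $Y(\mathbf a)$ is the copy of $Y$ indexed by the path of length zero.

For a non-empty set $B\subseteq\Pi$ and a reference assignment $\mathbf r$ to the other paths, the individual effect through $B$ is

$$
\Delta_B(\mathbf r)=Y(\mathbf 1_B,\mathbf r)-Y(\mathbf 0_B,\mathbf r).
$$

We call $B$ *inactive* if $\Delta_B(\mathbf r)=0$ almost surely for every $\mathbf r$, and *active* otherwise. Inactivity is the sharp null hypothesis for $B$. The same terms apply to single paths. If every path in $B$ is inactive, then so is $B$. The converse can fail because paths can cancel.

Paths with the same first edge form a *class*. Order the paths so that each class is consecutive, and switch them from 1 to 0 in that order. The natural PSE $\psi^{ne}_\pi$ is the decrease in $\mathrm E\,Y(\mathbf a)$ when $\pi$ is switched.

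### 2.2 Recanting-twin path-specific effects

Le et al. (2026) consider two mediators $Z$ and $M$, with paths

$$
P_1:A\to Y,\quad P_2:A\to Z\to Y,\quad P_3:A\to Z\to M\to Y,\quad P_4:A\to M\to Y.
$$

With $T(a)$ an independent draw from the law of $Z(a)$, the twin effects for $P_2$ and $P_3$ are

$$
\begin{aligned}
\psi^{rt}_{P_2}&=\mathrm E\{Y(0,Z(1),M(1,T(1)))-Y(0,Z(0),M(1,T(1)))\},\\
\psi^{rt}_{P_3}&=\mathrm E\{Y(0,T(0),M(1,Z(1)))-Y(0,T(0),M(1,Z(0)))\}.
\end{aligned}
$$

Twin effects are described there as vanishing under the sharp null and having the correct sign under monotonicity. For $P_2$, both properties follow from positivity (Appendix A). For $P_3$, both fail when the hypotheses are formulated through nested counterfactuals.

**Example 1.** This example uses continuous variables and follows the idea of Miles (2023). Let $J$ be a fair bit and $U_1,\dots,U_4$ standard normal, all independent. Put $Z=(J,X)$ and $M=(M_0,M_1)$, with

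$$
X=A+U_1,\qquad M_J=-cX+U_2,\qquad M_{1-J}=X+U_3,\qquad Y=M_J+U_4.
$$

Then $Y(\mathbf a)=-c(a_{P_3}+U_1)+U_2+U_4$. Every individual has effect $-c$ through $P_3$ at every reference, and the other paths are inactive. The twin $T(0)$ makes $Y$ read the other coordinate of $M$ with probability $1/2$, so $\psi^{rt}_{P_3}=(1-c)/2$. Its sign is wrong for $0<c<1$. For $c=0$, it equals $1/2$ although all four paths are inactive.

The next section shows that this difference between $P_2$ and $P_3$ is a property of the diagram.

## 3 Conclusions about causal paths that data can support

### 3.1 Linear settings as a benchmark

An observed law is *linear* if there are vector-valued codings $\ell_V$ of the mediators such that, with $\ell_A(A)=A$ and $\ell_Y(Y)=Y$,

$$
\mathrm E\{\ell_V(V)\mid\mathrm{pa}(V)\}=\beta_V+\sum_{V'\in\mathrm{pa}(V)}\beta_{VV'}\,\ell_{V'}(V')\qquad(V\ne A).
$$

Let $\theta_\pi$ be the product of the coefficient matrices along $\pi$, and put $\theta_B=\sum_{\pi\in B}\theta_\pi$. The inputs to each copy of $V$ are independent of $U_V$. Taking expectations recursively therefore gives

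$$
\mathrm E\,Y(\mathbf a)=\text{constant}+\sum_\pi\theta_\pi a_\pi
$$

in every model with this observed law. All natural PSEs are thus identified, with $\psi^{ne}=\theta$. We call $\theta$ the *effect vector*.

A *claim* is a property of models, such as $\psi^{ne}_{P_3}>\psi^{ne}_{P_2}$. Fix $\alpha\in(0,1/2)$. A test uses $n$ independent observations and may depend on $Q$. It is *valid* if it asserts the claim with probability at most $\alpha$ under every model with design $Q$ in which the claim is false.

**Definition 1.** A claim is *certifiable at* $\theta\in\mathbb R^\Pi$ if, for all $\varepsilon,t>0$, there is an $n$ with the following property. Every design with $\varepsilon$-overlap admits a valid test whose power is at least $1-\alpha$ at every linear law with that design and effect vector $t\theta$.

The sample size may depend on the diagram, the overlap and the effect size. It may not depend on how finely the mediators are recorded. Our negative results establish the following quantitative obstruction.

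**Definition 2.** The vector $\theta$ is *imitated* by models with a given property if there are $\varepsilon,t_0,C>0$ such that the following holds. For every $t\in(0,t_0]$ and integer $N\ge1$, there are a linear law $P^*$ with effect vector $t\theta$ and a finite family of models with the property. They all share one design with $\varepsilon$-overlap, and the observed laws $P_\omega$ of the models satisfy

$$
d_{\mathrm{TV}}\big(\operatorname{avg}_\omega P_\omega^{\otimes n},\,(P^*)^{\otimes n}\big)\le Cn^2/N\qquad\text{for all }n.
$$

If the claim is false in the imitating models, every valid test has power at most $\alpha+Cn^2/N$ at $P^*$. The claim is then not certifiable at $\theta$.

### 3.2 Magnitude, sign and ranking of average effects

**Theorem 1.**

(a) If $\theta$ and $\theta'$ have the same total on every class, then $\theta$ is imitated by models in which $\mathrm E\,Y(\mathbf a)=\text{constant}+t\sum_\pi\theta'_\pi a_\pi$.

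(b) For $\lambda\in\mathbb R^\Pi$, the claim $\sum_\pi\lambda_\pi\psi^{ne}_\pi>0$ is certifiable at $\theta$ if and only if $\lambda$ is constant on every class and $\sum_\pi\lambda_\pi\theta_\pi>0$.

By part (a), the paths in a class can be put in any order. A path that shares its first edge with another can be given either sign, and can be ranked first or last among all paths.

This is a statistical obstruction that remains after identification, since the sharp bounds at $P^*$ are single points. A confidence interval for $\psi^{ne}_\pi$ with coverage $1-\alpha$ over all models with design $Q$ must nevertheless contain both $t\theta_\pi$ and $t\theta'_\pi$ with $P^*$-probability at least $1-2\alpha-Cn^2/N$.

### 3.3 Existence of an active path

More can be learned about individual effects. Call $\sigma$ a *shortcut* of $\pi$ if the two paths have the same first edge and every vertex of $\sigma$ lies on $\pi$. Write ${\downarrow}\pi$ for the set of shortcuts of $\pi$, including $\pi$ itself.

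**Theorem 2.** The claim that some path in $B$ is active is certifiable at $\theta$ if and only if there is a path $\pi$ with

$$
\theta_\pi\ne0\qquad\text{and}\qquad{\downarrow}\pi\subseteq B.
$$

If there is no such path, $\theta$ is imitated by models in which every path of $B$ is inactive.

An effect along $\pi$ therefore supports exactly the conclusion that $\pi$ or one of its shortcuts is active. No shortcut can be dropped from that statement.

For $P_3$, the obstruction has a simple description. Let $Z$ consist of a binary signal, which drives $M$, and a tag with many levels. The imitating model divides the tags into two hidden groups. In the first, the exposure changes the signal but $Y$ ignores $M$. In the second, $Y$ responds to $M$ but the exposure changes only the tag. No individual has an effect through $P_3$. Until many tags have been sampled, however, the data look like a linear chain $A\to Z\to M\to Y$.

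### 3.4 Existence and sign of the effect through a set of paths

Direct and indirect effects switch several paths together, so cancellation within the set must be considered.

**Definition 3.** A mediator $Z$ is an *internal recanting witness* for $B$ if there are paths $\pi\in B$ and $\sigma\notin B$, both starting with $A\to Z$, such that every vertex of $\sigma$ lies on some path of $B$.

This is a recanting witness in the subgraph induced by the vertices of $B$.

We also ask whether a suitable estimand exists. A *weighted measure* is a functional $\Phi(P)=\mathrm E_P(w_QY)$, where $w_Q$ is a function of the exposure and mediators determined by the design. Controlled, randomized interventional and recanting-twin effects on the additive scale all have this form. We call $\Phi$ *calibrated* for $B$ if it equals $\theta_B$ at every linear law.

Following Miles (2023), $\Phi$ satisfies the *sharp null criterion* if it vanishes whenever $B$ is inactive. It satisfies the *monotonicity criterion* if it is non-negative whenever all $\Delta_B(\mathbf r)\ge0$ almost surely, and non-positive whenever all $\Delta_B(\mathbf r)\le0$ almost surely.

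**Theorem 3.** For a non-empty set $B\subseteq\Pi$, the following are equivalent.

(a) $B$ has no internal recanting witness.

(b) The claim that $\Pr\{\Delta_B(\mathbf r)>0\}>0$ for some $\mathbf r$ is certifiable at every $\theta$ with $\theta_B>0$.

(c) The claim that $B$ is active is certifiable at every $\theta$ with $\theta_B>0$.

(d) Some calibrated weighted measure satisfies the monotonicity criterion.

(e) Some calibrated weighted measure satisfies the sharp null criterion.

When (a) holds, one such measure is the effect through $B$ with all mediators off $B$ fixed by intervention. An effect of size at least $\delta>0$ is then certified with $\lceil32\,\varepsilon^{-2K}\delta^{-2}\log(1/\alpha)\rceil$ observations.

When (a) fails, the proof also restricts estimands that are not weighted measures. Any calibrated functional that respects the sharp null is zero on the imitating laws and bounded away from zero at $P^*$. It cannot be estimated consistently uniformly in the number of levels, even with known design.

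The paths avoiding a given mediator never have an internal witness, so direct effects always satisfy (a). The indirect effect $\{P_3,P_4\}$ does not. It would satisfy (a) if the edge $Z\to Y$ were replaced by $Z\to L\to Y$ for a measured $L$, although $Z$ would remain an ordinary recanting witness.

### 3.5 Consequences for ordered mediators

Table 1 applies the theorems to two mediators. It shows that the three criteria are distinct.

**Table 1.** Whether each claim is certifiable at every $\theta$ with $\theta_B>0$.

| $B$ | $\sum_{\pi\in B}\psi^{ne}_\pi>0$ | $B$ is active | Some path in $B$ is active |
|---|---|---|---|
| $\{P_1\}$, $\{P_4\}$, $\{P_2,P_3\}$ | Yes | Yes | Yes |
| $\{P_2\}$, $\{P_1,P_2\}$ | No | Yes | Yes |
| $\{P_2,P_4\}$ | No | No | Yes |
| $\{P_3\}$, $\{P_3,P_4\}$ | No | No | No |

The complete diagram on ordered mediators $V_1,\dots,V_K$ has $2^K$ paths. Activity can be certified for exactly $K+1$ of them, namely $A\to Y$ and the paths $A\to V_k\to Y$. The sign of the average effect can be certified only for $A\to Y$ and $A\to V_K\to Y$. These are also the only two paths that can be ranked against each other.

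## 4 Discussion

Le et al. (2026) asked whether recanting-twin PSEs could be improved so as to recover the sign and ranking of natural PSEs. Theorem 1 shows that, within a class of paths, no procedure does so uniformly over the resolution of the mediators. Theorems 2 and 3 describe the individual-level conclusions that remain available.

With two mediators, a positive $\psi^{rt}_{P_2}$ shows that some individuals have a positive effect through $P_2$. A non-zero $\psi^{ne}_{P_2}+\psi^{ne}_{P_3}$ shows that at least one of the two paths is active. A non-zero $\psi^{rt}_{P_3}$ does not show that any path is active.

The results have limits. The lower bounds concern worst-case designs and effects below a fixed size, which we have not optimized. They do not rule out informative bounds when effects are large, mediators have few levels, or the outcome regression can be estimated well, as in Levis and Bonvini (2026). They show that some restriction of this kind is needed. The upper bounds use the known design, and estimating it would require further conditions. Diagrams with unmeasured confounding are not covered.

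## References

Avin, C., Shpitser, I. and Pearl, J. (2005). Identifiability of path-specific effects. *Proceedings of IJCAI*, 357–363.

Díaz, I. (2024). Non-agency interventions for causal mediation in the presence of intermediate confounding. *Journal of the Royal Statistical Society B*, 86, 435–460.

Kwon, S. and Roth, J. (2024). Testing mechanisms. arXiv:2404.11739.

Le, T. T. K., Tu, P. H. T., Ngo, N. L. and Vo, T.-T. (2026). On the magnitude, sign and ranking of recanting-twin path-specific effects. arXiv:2607.25709.

Levis, A. W. and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

Miles, C. H. (2023). On the causal interpretation of randomised interventional indirect effects. *Journal of the Royal Statistical Society B*, 85, 1154–1172.

Miles, C., Kanki, P., Meloni, S. and Tchetgen Tchetgen, E. (2017). On partial identification of the natural indirect effect. *Journal of Causal Inference*, 5(2).

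Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54, 4750–4755.

Pearl, J. (2001). Direct and indirect effects. *Proceedings of UAI*, 411–420.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology*, 3, 143–155.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 285–319.

Robins, J. M. and Wasserman, L. (1997). Estimation of effects of sequential treatments by reparameterizing directed acyclic graphs. *Proceedings of UAI*. arXiv:1302.1566.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 1514–1538.

Shpitser, I. and Tchetgen Tchetgen, E. (2016). Causal inference with a graphical hierarchy of interventions. *Annals of Statistics*, 44, 2433–2466.

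VanderWeele, T. J., Vansteelandt, S. and Robins, J. M. (2014). Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. *Epidemiology*, 25, 300–306.

Vo, T.-T., Williams, N., Liu, R., Rudolph, K. E. and Díaz, I. (2024). Recanting twins: addressing intermediate confounding in mediation analysis. arXiv:2401.04450.

# Appendix

## A Controlled effects

Let $S$ be a set of mediators, and let $O$ be the vector of the remaining mediators. Let $b$ assign a value $b_V\in\{0,1\}$ to each child $V$ of $A$, with $b_Y=0$ if $Y$ is not a child. Write $Y^S(b,o)$ for the outcome when $O$ is fixed at $o$ and each child $V$ receives exposure $b_V$. Put $\nu_V(v)\propto\min_xq_V(v\mid x)$, normalized to sum to one, and define

$$
F^S(b)=\sum_o\Big\{\prod_{V\notin S}\nu_V(o_V)\Big\}\,\mathrm E\,Y^S(b,o).
$$

Products here and below run over mediators. Each structural equation is evaluated at most once in $Y^S(b,o)$. Independence of the errors therefore gives $F^S(b)=\mathrm E(w^S_bY)$, where

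$$
w^S_b=2\cdot1\{A=b_Y\}\prod_{V\in S}\frac{q_V(V\mid\mathrm{pa}_b(V))}{q_V(V\mid\mathrm{pa}(V))}\prod_{V\notin S}\frac{\nu_V(V)}{q_V(V\mid\mathrm{pa}(V))},
\tag{1}
$$

and $\mathrm{pa}_b(V)$ is $\mathrm{pa}(V)$ with $A$, if present, replaced by $b_V$. Under $\varepsilon$-overlap, $0\le w^S_b\le2\varepsilon^{-K}$.

**Lemma 1.** Suppose $B$ has no internal recanting witness. Let $S$ be the set of mediators on its paths, let $b$ indicate its first edges, and put $\kappa_B=F^S(b)-F^S(0)$. Then $\kappa_B=\theta_B$ at every linear law. If $\Delta_B(\mathbf 0)\le0$ almost surely, then $\kappa_B\le0$. The same holds with both inequalities reversed.

*Proof.* By assumption, a path whose mediators lie in $S$ belongs to $B$ exactly when its first edge is indicated by $b$. At a linear law, $\kappa_B$ is the sum of the coefficient products over these paths, which is $\theta_B$.

Every path through a mediator outside $S$ lies outside $B$. Under the assignment $(\mathbf 1_B,\mathbf 0)$, all copies of such a mediator therefore take its value under $A=0$. If $\gamma$ starts at $V$ and stays in $S\cup\{Y\}$, the exposure input to $V[\gamma]$, when there is one, is $b_V$. Induction in topological order gives

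$$
\Delta_B(\mathbf 0)=d(O(0)),\qquad\text{where } d(o)=Y^S(b,o)-Y^S(0,o).
$$

The variable $d(o)$ depends only on the errors of $S\cup\{Y\}$. Given these errors, the probability that $O(0)=o$ is a product of terms $q_V(o_V\mid\cdot)$, and is positive. Hence $\Pr\{d(o)>0\}>0$ implies $\Pr\{\Delta_B(\mathbf 0)>0\}>0$.

If $\Delta_B(\mathbf 0)\le0$ almost surely, it follows that $d(o)\le0$ almost surely for every $o$. Averaging gives $\kappa_B\le0$. The other sign is symmetric. $\square$

The argument allows any averaging law for $o$. For $B=\{P_2\}$, averaging over the law of $M(1)$ gives $\psi^{rt}_{P_2}$, which proves the assertion in Section 2.2.

## B Moving an effect from one path to another

Let $\mathbf e_\pi$ denote the coordinate vector of $\pi$.

**Lemma 2.** Let $\pi$ and $\sigma$ have the same first edge. There is a $\theta_0>0$ such that, for every $N$, there are a linear law $P^*$ with effect vector $\theta_0\mathbf e_\pi$ and a finite family of models with the following properties.

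(i) They all have $Y\in\{-1,1\}$ and share one design with $2^{-K-2}$-overlap.

(ii) For every $n$, $\;d_{\mathrm{TV}}(\operatorname{avg}_\omega P_\omega^{\otimes n},(P^*)^{\otimes n})\le Kn(n-1)/(2N)$. In particular, $\operatorname{avg}_\omega P_\omega=P^*$.

(iii) In every model of the family, $\mathrm E\,Y(\mathbf a)=\text{constant}+\theta_0a_\sigma$.

In each of the following cases, the construction can be chosen to have the stated additional property.

- **Case 1:** $\sigma\in{\downarrow}\pi$. Then $Y(\mathbf a)$ depends on $\mathbf a$ only through $a_\sigma$.
- **Case 2:** $\sigma$ first leaves $\pi$ along an edge $D\to M$ with $M\ne Y$, and $\tau\in\Pi$ is a given path that agrees with $\sigma$ from $M$ onward. Then $Y(\mathbf a)$ depends on $\mathbf a$ only through $a_\sigma$ and $(a_\pi+a_\tau)\bmod2$.

The cases cover all pairs. Case 1 applies if $\sigma=\pi$ or if $\sigma$ first leaves $\pi$ along an edge into $Y$. Otherwise Case 2 applies, for instance with $\tau=\sigma$.

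### B.1 Tags, forks and relays

All errors introduced below are independent, and each is part of the error of the vertex where it is used. A *sign* takes values in $\{-1,1\}$.

Let $\mathcal R_0=\{1,\dots,N\}\times\{0,1,2\}$ be the set of *tags*. Put $L=4\cdot3^K$ and $\mathcal R_i=\mathcal R_{i-1}\times\{0,\dots,L-1\}$ for $1\le i\le K$. The first coordinate $j$ of an element of $\mathcal R_i$ is its *label*.

A *key* consists of entries $c_j\in\{0,1\}$ and $d_{ij}\in\{0,\dots,L-1\}$, for $j\le N$ and $1\le i\le K$. Keys are fixed within a model. They index the family, and averages over keys are uniform.

Call the tag $(j,1-c_j)$ *masked*. Define functions $\zeta$ and $g_0$, and an involution $\iota$, as follows.

| Tag | $\zeta$ | $g_0$ | Image under $\iota$ |
|---|---|---|---|
| $(j,1-c_j)$ | $1$ | $0$ | $(j,1-c_j)$ |
| $(j,c_j)$ | $1$ | $1$ | $(j,2)$ |
| $(j,2)$ | $-1$ | $1/2$ | $(j,c_j)$ |

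The function $\zeta$ does not depend on the key. For every key, the uniform averages of $\zeta$, $g_0$ and $\zeta g_0$ are $1/3$, $1/2$ and $1/6$.

**Forks.** A fork has a uniform tag $s^\circ$ as its error. Given a sign $h$, it returns $R_0(h)=s^\circ$ if $h=-1$, and $R_0(h)=\iota s^\circ$ if $h=1$. The output is uniform for either input, and is masked exactly when $s^\circ$ is. Moreover,

$$
\begin{aligned}
s^\circ\text{ masked}&\ \Longrightarrow\ R_0(h)\text{ does not depend on }h,\\
s^\circ\text{ unmasked}&\ \Longrightarrow\ h\,\zeta(R_0(h))\text{ does not depend on }h.
\end{aligned}
\tag{2}
$$

**Relays.** Define a kernel $\mathsf K_i$ from $\mathcal R_{i-1}$ to $\mathcal R_i$. It keeps its input with probability $1/2$ and otherwise replaces it by a uniform element of $\mathcal R_{i-1}$. It then appends an independent uniform coordinate. The kernel does not involve the key and preserves uniformity.

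Put $\eta_i=3^{-i}/2$. For $s\in\mathcal R_{i-1}$ with label $j$, define recursively

$$
\chi_i(s)=\frac{2g_{i-1}(s)-\eta_{i-1}}3,\qquad
g_i(s,l)=\begin{cases}1&\text{if }(l-d_{ij})\bmod L<L\{1+\chi_i(s)\}/2,\\-1&\text{otherwise.}\end{cases}
$$

We have $|\chi_i|\le1$, and the threshold is an integer by the choice of $L$. Averaging $g_i(s,l)$ over either $l$ or $d_{ij}$ gives $\chi_i(s)$. Induction on $i$ now gives three facts for all $i\ge0$.

- **(R1)** For each key, the uniform average of $g_i$ is $\eta_i$.
- **(R2)** For each $s\in\mathcal R_i$, the average of $g_i(s)$ over keys is $\eta_i$.
- **(R3)** The value $g_i(s)$ uses only the key entries belonging to the label of $s$.

By (R1), for $i\ge1$,

$$
\sum_{s'}g_i(s')\,\mathsf K_i(s'\mid s)=\frac{\chi_i(s)+\eta_i}2=\frac{g_{i-1}(s)}3.
$$

We can therefore generate $R_i\sim\mathsf K_i(\cdot\mid s)$ in two steps. First generate, by any rule, a sign with mean $g_{i-1}(s)/3$. Then use a fresh error to draw from $\mathsf K_i(\cdot\mid s)$ conditional on $g_i$ being equal to that sign.

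For $i\ge2$, we use the sign $g_{i-1}(s)e'$, where $e'$ is a sign error with mean $1/3$. For $i=1$, we allow an auxiliary input sign $u$ and use

$$
\Gamma(s,u)=\begin{cases}u\xi&\text{if }s\text{ is masked},\\ 2\cdot1\{U\le(1+g_0(s)/3)/2\}-1&\text{otherwise},\end{cases}
\tag{3}
$$

where $\xi$ is a fair sign and $U$ is uniform on $[0,1]$. For either value of $u$, its mean is $g_0(s)/3$.

A *relay* is a sequence $R_1,R_2,\dots$ generated in this way from a tag $R_0$. Along it, $g_i(R_i)$ equals $\Gamma(R_0,u)$ times a product of sign errors.

Below, $V^-$ denotes the predecessor of $V$ on $\pi$, each $e_V$ is a sign error with mean $1/2$, and $X_A=2A-1$. The value of a mediator is the tuple of components stored there. A mediator with no component is constant.

### B.2 Construction for Case 1

List the edges of $\sigma$ that are not edges of $\pi$ in order, as $D_k\to M_k$ for $k=1,\dots,m$. Each $D_k$ is a mediator, so $0\le m\le K$. Give each of these edges its own key. Place a fork at $D_k$, and run a relay along the mediators of $\pi$ from $M_k$ onward.

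Each mediator $V$ on $\pi$ also stores a sign $X_V$. Let $H_V$ be the product of $X_V$ and the $g$-values of the relay states stored at $V$, with $H_A=X_A$. Generate $V$ in three steps.

1. Set $X_V=X_{V^-}e_V$ and advance every relay stored at $V^-$. Let $h$ be the product of $X_V$ and the new $g$-values. Then $h$ equals $H_{V^-}$ times a product of sign errors.
2. If $V=M_k$, start relay $k$ from the tag $R_0^{(k)}$ stored at $D_k$, with auxiliary sign $h$. Replace $h$ by $h\,\Gamma(R_0^{(k)},h)$.
3. If $V=D_k$, store the tag $R_0^{(k)}(h)$ and multiply $X_V$ by its $\zeta$-value.

At the outcome, put $h=H_{Y^-}e_Y$. Set $Y=h\,\Gamma(R_0^{(m)},h)$ if $m\ge1$ and $M_m=Y$. Otherwise set $Y=h$.

Fix all errors. Let $h_V$ be the value of $h$ after step 2, with $h_A=X_A$ and $h_Y=Y$. We show that, for each edge $V'\to V$ of $\sigma$, the copy $h_V[\gamma]$ is a function of $h_{V'}[V'\gamma]$ alone.

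If the edge belongs to $\pi$, then $V'$ has no fork and no relay starts at $V$. The two values differ by a fixed sign.

Otherwise the edge is some $D_k\to M_k$. If the error of fork $k$ is masked, (3) gives $h_V=h\cdot h\xi=\xi$, which is constant. If it is unmasked, (2) shows that $H_{D_k}$ has the same value in every copy and under every assignment. No fork occurs and no relay starts strictly between $D_k$ and $M_k$ on $\pi$, so the value of $h$ entering step 2 at $M_k$ is constant too. The remaining factor $\Gamma$ depends only on the tag received along $D_k\to M_k$, and this tag is a function of $h_{D_k}[D_k\gamma]$.

Applying this along $\sigma$ shows that $Y(\mathbf a)$ depends only on $a_\sigma$.

### B.3 Construction for Case 2

Write the end of $\sigma$ as $D\to M_1\to\cdots\to M_p\to Y$, where $M_1=M$. Use one key and the following components.

- Each mediator $V\ne D$ on $\pi$ stores $X_V=X_{V^-}e_V$.
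- At $D$, put $h=X_{D^-}e_D$. Store the tag $R_0(h)$ and the sign $X_D=h\,\zeta(R_0(h))$.
- Each mediator on $\tau$ before $M$ stores a sign $W_V$, equal to the $W$-sign of its predecessor on $\tau$ times a fair sign error. Here $W_A=2A-1$.
- The vertices $M_1,\dots,M_p$ store a relay $R_1,\dots,R_p$. It starts from the tag at $D$, and its auxiliary sign is the $W$-sign of the predecessor of $M$ on $\tau$.

Set $Y=X_{Y^-}\,g_p(R_p)\,e_Y$. The three paths may intersect, since each component reads only the inputs just specified.

Let $X_D(a)$, $\tilde R_0(a)$ and $u(a)$ be the sign at $D$, the tag and the auxiliary sign under exposure $a$. Tracing the inputs backward gives

$$
Y(\mathbf a)=X_D(a_\pi)\,\Gamma\big(\tilde R_0(a_\sigma),u(a_\tau)\big)\times(\text{a product of sign errors}),
$$

where the last factor does not depend on $\mathbf a$.

If the error of the fork is unmasked, $X_D$ is constant by (2), and $\Gamma$ ignores $u$. The outcome then depends only on $a_\sigma$. If it is masked, the outcome equals $(2a_\pi-1)(2a_\tau-1)\xi$ times a sign that involves neither $\mathbf a$ nor $\xi$. This proves the property in Case 2.

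The masked event contributes zero to the mean, because $\xi$ is fair and independent of the other errors. Hence $\mathrm E\,Y(\mathbf a)$ depends only on $a_\sigma$.

### B.4 Proof of properties (i) to (iii)

**The design.** In either construction, condition on the parents of a mediator and on the errors already used at that mediator. A new tag or $W$-sign is then uniform, and a new relay state has law $\mathsf K_i$. These components and $e_V$ are therefore conditionally independent given the parents. The stored sign $X_V$ is $X_{V^-}e_V$, multiplied at a fork by the $\zeta$-value of the tag. Thus the design does not depend on the keys.

Each $q_V$ is at least $2^{-K-1}$ times the uniform law, with one factor $1/2$ for $X_V$ and one for each relay. Changing $A$ changes a conditional probability by a factor of at most 3. This proves (i).

**The linear law.** In both constructions,

$$
\mathrm E_{P_\omega}\{Y\mid\mathrm{pa}(Y)\}=c_0\,X_{Y^-}\prod_k g^{(k)}_{i_k}\big(R^{(k)}_{i_k}\big),\qquad c_0\in\{1/2,1/6\}.
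$$

There are at most $K$ factors. Each uses its own key and a tag or relay state stored in a parent of $Y$. Define $P^*$ by keeping the design and replacing factor $k$ by the constant $\eta_{i_k}$.

For a mediator on $\pi$, the conditional mean of $X_V$ is $X_{V^-}/6$ at a fork and $X_{V^-}/2$ elsewhere. Code these mediators by $X_V$ and the others by zero. Then $P^*$ is linear, with positive coefficients on the edges of $\pi$ and zero coefficients on all other edges. Its effect vector is $\theta_0\mathbf e_\pi$, where $\theta_0>0$ does not depend on $N$.

**Total variation.** Draw the keys uniformly and then draw $n$ observations. The exposures and mediators are independent of the keys and have the same law as under $P^*$. For each $k$, the $n$ labels of $R^{(k)}_{i_k}$ are independent and uniform. The probability of a repeated label for some $k$ is at most $Kn(n-1)/(2N)$.

Condition on exposures and mediators with no such repetition. By (R3), different observations use disjoint key entries. Their outcomes are therefore independent, and by (R2) they have the conditional means prescribed by $P^*$. Since $Y$ is binary, the two conditional laws coincide. This proves (ii).

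**The average effect.** In both constructions, $\mathrm E\,Y(\mathbf a)$ depends only on $a_\sigma$, so its slope is the total effect. Under a single exposure value $a$, the outcome is the product of $2a-1$, sign errors $e_V$ and $e'$, and one factor $\zeta(R_0)\Gamma$ for each fork.

Take conditional expectations in reverse order of generation. Each sign error contributes its mean, and each fork contributes the uniform average of $\zeta g_0/3$, which is $1/18$. The total effect is thus the same for all keys. Since $\operatorname{avg}_\omega P_\omega=P^*$, it equals $\theta_0$. This proves (iii) and completes the proof of Lemma 2. $\square$

## C Proofs of the theorems

### Combining constructions

Take $m$ constructions from Lemma 2, with a common exposure, independent errors and separate keys. Let each mediator be the tuple of its $m$ versions. Choose real weights $v_i$ with $\sum_i|v_i|\le1$. Using a further outcome error, set $Y=\operatorname{sign}(v_i)Y_i$ with probability $|v_i|$, and let $Y$ be a fair sign with the remaining probability. Combine the linear laws in the same way.

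The combined design has $2^{-m(K+2)}$-overlap. The combined linear law is linear under the stacked codings. Its effect vector is the $v$-weighted sum of the component effect vectors, and the same holds for $\mathrm E\,Y(\mathbf a)$ in the combined models. A set of paths that is inactive in every component remains inactive.

Given the exposures, the component samples are independent, and the combined sample is a randomized function of them. The total variation bounds therefore add, giving at most $mKn^2/(2N)$.

By using a pair $(\pi,\sigma)$ *with coefficient $x$*, we mean including its construction with weight $tx/\theta_0$. Any fixed finite list of coefficients is allowed for all sufficiently small $t$.

### Proof of Theorem 1

For (a), choose a representative of each class, and let $\pi^\circ$ represent the class of $\pi$. For every $\pi$, use $(\pi,\pi)$ with coefficient $\theta_\pi$ and $(\pi^\circ,\pi)$ with coefficient $\theta'_\pi-\theta_\pi$. The linear law has effect vector

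$$
t\theta+t\sum_\pi(\theta'_\pi-\theta_\pi)\mathbf e_{\pi^\circ}=t\theta,
$$

because the class totals agree. By Lemma 2(iii), the combined models have slopes $t\theta+t(\theta'-\theta)=t\theta'$.

For (b), suppose first that $\lambda$ is not constant on some class. Then some $\theta'$ has the same class totals as $\theta$ and satisfies $\lambda^\top\theta'<0$. If instead $\lambda^\top\theta\le0$, take $\theta'=\theta$. In either case, (a) gives an imitation by models in which the claim is false.

Now suppose that $\lambda$ is constant on classes and $\lambda^\top\theta>0$. Each class total of $\psi^{ne}$ is a difference of two quantities $F^S(b)$, with $S$ the set of all mediators. By (1), $\lambda^\top\psi^{ne}=\mathrm E(wY)$ for a known weight bounded in terms of $\lambda$, $K$ and $\varepsilon$. Assert the claim when the sample mean of $wY$ exceeds $t\lambda^\top\theta/2$. Hoeffding's inequality bounds both error probabilities by $\alpha$ for an $n$ that does not depend on the design. $\square$

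### Proof of Theorem 2

Suppose $\theta_\pi\ne0$ and ${\downarrow}\pi\subseteq B$. Among the shortcuts of $\pi$ with non-zero effect, choose one, $\pi'$, with the fewest vertices. Then $B'={\downarrow}\pi'$ is contained in $B$, has no internal recanting witness, and satisfies $\theta_{B'}=\theta_{\pi'}\ne0$.

If every path in $B$ is inactive, then $B'$ is inactive and Lemma 1 gives $\kappa_{B'}=0$. At a linear law with effect vector $t\theta$, it gives $\kappa_{B'}=t\theta_{\pi'}$. By (1) and Hoeffding's inequality, these values can be distinguished with a sample size depending only on $\alpha$, $K$, $\varepsilon$ and $t\theta_{\pi'}$.

If there is no such $\pi$, then each $\pi$ with $\theta_\pi\ne0$ has a shortcut $\sigma(\pi)\notin B$. Use Case 1 of Lemma 2 for each pair $(\pi,\sigma(\pi))$, with coefficient $\theta_\pi$. The linear law has effect vector $t\theta$. In the combined models, $Y(\mathbf a)$ depends only on the coordinates $a_{\sigma(\pi)}$, so every path of $B$ is inactive. $\square$

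### Proof of Theorem 3

Suppose (a) holds. By Lemma 1, $\kappa_B=\mathrm E\{(w^S_b-w^S_0)Y\}$ is a calibrated weighted measure that satisfies the monotonicity criterion. This gives (d).

If the claim in (b) is false, then $\kappa_B\le0$. Assert the claim when the sample mean of $(w^S_b-w^S_0)Y$ exceeds $\delta/2$. This variable is bounded in absolute value by $2\varepsilon^{-K}$. Against alternatives with $\kappa_B\ge\delta$, both error probabilities are at most $\exp(-n\delta^2\varepsilon^{2K}/32)$. This gives (b) and the stated sample size.

A valid test for the claim in (b) is valid for the weaker claim in (c), so (b) implies (c). The monotonicity criterion implies the sharp null criterion, so (d) implies (e).

It remains to show that (c) and (e) fail when (a) fails. Take a path $\sigma'\notin B$ that shares its first edge with a path of $B$ and whose vertices all lie on paths of $B$. Let $\rho$ be its longest initial segment that also begins some $\pi\in B$. The segment ends at a mediator $D$. Let $M$ be the next vertex of $\sigma'$. By maximality, no path of $B$ begins with $\rho$ followed by $D\to M$.

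If $M=Y$, then $\sigma'$ is a shortcut of $\pi$. Case 1 of Lemma 2 gives models in which $Y(\mathbf a)$ depends only on $a_{\sigma'}$, so $B$ is inactive.

If $M\ne Y$, choose $\tau\in B$ passing through $M$. Let $\sigma$ follow $\rho$, then $D\to M$, then $\tau$. It is a path because $G$ is acyclic, and it does not belong to $B$. Apply Case 2 of Lemma 2. Switching all paths of $B$ together changes neither $a_\sigma$ nor $(a_\pi+a_\tau)\bmod2$, so $B$ is again inactive.

In both cases, rescaling as above shows that $\mathbf e_\pi$ is imitated by models in which $B$ is inactive. Since $\pi\in B$, (c) fails. Finally, the laws in Lemma 2 share a design and satisfy $P^*=\operatorname{avg}_\omega P_\omega$. A weighted measure that satisfies the sharp null criterion therefore has

$$
\Phi(P^*)=\operatorname{avg}_\omega\Phi(P_\omega)=0,
$$

whereas calibration requires $\Phi(P^*)=\theta_0>0$. Hence (e) fails. $\square$
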